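# Rewired Sparse Training: Tight Bounds on the Multiplexer Cost of Transposable Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

A transposable $N{:}M$ mask lets a sparse tensor core speed up both the forward and the backward pass. Hubara et al. pay for the extra constraint by doubling the block from 2:4 to 4:8, which enlarges the multiplexer in front of every multiplier. We determine how far this trade-off can be improved at 50% sparsity, when each multiplier has one $d$-input multiplexer that may be wired arbitrarily.

Suppose the weight magnitudes are i.i.d., with finite mean and a density $f$ that is positive and continuous at the median $m$. Relative to unstructured pruning, $N{:}M$ blocks lose $\Omega(1/d)$ magnitude per weight. We construct a wiring, with blocks of length $d^62^d$, whose transposable masks lose only $(1+o(1))\,2^{-d}/(2f(m)d)$ as $d\to\infty$. We prove a matching lower bound for every wiring. For non-transposable masks the optimum is asymptotically half as large, so the price of transposability is one more multiplexer input.

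Finally, we convert arbitrary matrices that are at least half zero in every row and column, allowing channel permutations. For long blocks, the optimal worst-case fraction of magnitude lost is $(1+o(1))2^{-d}$. With 5:1 multiplexers and long blocks, rewiring loses at most 9.2%, whereas 4:8 can lose 13.6%.

## 1 Introduction

Pruning makes a neural network cheaper only if the hardware can skip the pruned weights. Unstructured masks keep the largest weights but are hard to execute. Fine-grained $N{:}M$ masks are a compromise: each multiplier holds one surviving weight, and a small multiplexer fetches the matching activation [1].

The backward pass multiplies by $W^T$, so it benefits only when the columns of $W$ also fit the hardware. Hubara et al. [2] introduced transposable masks for this purpose and computed them by min-cost flow. They found that a transposable 4:8 mask preserves about as much magnitude as an ordinary 2:4 mask. They also identified the hardware price: 3:1 multiplexers become 5:1 multiplexers.

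A $d{:}1$ multiplexer consists of $d-1$ two-input multiplexers, so each further doubling of the block doubles the selection logic per multiplier. This raises three questions, which we study at 50% sparsity.

1. **How much must a transposable mask lose with multiplexers of a given size?** For i.i.d. magnitudes with a regular density at the median, we prove a lower bound for every wiring and block length. For large $d$ it is twice the optimum for ordinary masks (Theorem 1).

2. **Is doubling the multiplexers necessary?** No. An expander wiring with long blocks attains the lower bound, so one extra input asymptotically compensates for transposability (Theorem 2). In the same random model, the $M/2+1$ inputs of a transposable $\frac M2{:}M$ design can be cut to $(1+o(1))\log_2M$ with asymptotically the same loss, and no further (Corollary 1).

3. **Can an existing sparse model be moved to such hardware without training?** If each row and column is at least half zero, random channel permutations and one flow computation lose an expected $(1+o(1))2^{-d}$ fraction of the magnitude. For long blocks this is optimal, even if only the forward pass is accelerated (Theorem 3).

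## 2 Related work

**Transposable masks.** After [2], Hu et al. [3] gave a fast search for transposable 2:4 masks. Meng et al. [4] gave a scalable solver for larger blocks and reported that transposable 16:32 models outperform ordinary 2:4 models. That pattern needs 17:1 multiplexers in the design of [2]. These works optimize the mask within a fixed $N{:}M$ structure, while we also optimize the structure. Channel permutations for $N{:}M$ sparsity were proposed by Pool and Yu [5].

**Sparse interconnects.** Bit-Tactical [6] and TensorDash [7] use small multiplexers with irregular connections and evaluate them empirically. In switching theory, Nakamura and Masson [8] bounded the size of crossbars that route every input set of a given size. Lemieux et al. [9] designed sparser crossbars that route most sets. Our random wiring follows Pinsker's probabilistic approach to concentrators [10].

**Matchings in sparse graphs.** The closest theory concerns a single matching constraint. Degree $O(\log(1/\epsilon))$ achieves a $1-\epsilon$ fraction of full capacity in cuckoo hashing [11] and in process flexibility, where Chen et al. [12] also prove this order optimal. Exponential decay for one constraint is therefore a known phenomenon. So is the role of isolated vertices as the main obstruction to matching [13]. Our contribution is the weighted problem in which rows and columns must be routed simultaneously, with sharp constants and lower bounds for arbitrary wirings. The constants matter, because the entire price of transposability is a factor of two.

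## 3 Multiplexer fan-in

Let $M$ be even and $N=M/2$. A *wiring* of length $M$ and fan-in $d$ is a list of sets $A_1,\dots,A_N\subseteq[M]$, each of size at most $d$. Multiplexer $k$ can select any one input in $A_k$. A set of inputs is *routable* if its elements can be assigned to distinct multiplexers that contain them. For an $M\times M$ tile we consider three structures.

1. **Ordinary masks:** the kept entries of every row are routable.
2. **Transposable masks:** the kept entries of every *line*, meaning every row and every column, are routable.
3. **$N{:}M$ masks:** either of the above with $A_k=\{k,\dots,k+N\}$. This wiring routes every set of size at most $N$ and has fan-in $N+1$, as in [2].

Fan-in $N+1$ is necessary to route every $N$-set, since otherwise some $N$-set avoids $A_1$. Routing almost all of a typical set is much cheaper.

For a set $K$ of multiplexers, write $A(K)=\bigcup_{k\in K}A_k$. For a set $J$ of inputs, let $\Gamma(J)$ be the set of multiplexers that meet $J$. Let $\operatorname{def}(I)$ be the least number of deletions that make $I$ routable. When $|I|=N$, the deficiency form of Hall's theorem gives

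$$\operatorname{def}(I)=\max_{J\subseteq I}\big(|J|-|\Gamma(J)|\big)=\max_K\big(|K|-|A(K)\cap I|\big).\tag{1}$$

The next two lemmas describe our wiring (proofs in Appendix A.1).

**Lemma 1.** *For all large $d$ and all even $M\ge d^4$, there is a wiring with the following properties, where $t=\lceil M/\sqrt d\rceil$.*

- *(W1) Every $A_k$ has exactly $d$ elements, and every input lies in at most $d$ of these sets.*
- *(W2) $|A(K)|\ge\frac23d|K|$ whenever $|K|\le M/(64d)$.*
- *(W3) Every set of at most $N-t$ inputs is routable.*

Let $z(I)$ count the multiplexers with $A_k\cap I=\emptyset$. These account for almost all of the deficiency.

**Lemma 2.** *For this wiring there is a nonnegative function $B$ on sets of inputs such that*

$$\operatorname{def}(I)\le z(I)+B(H)\qquad\text{whenever }H\subseteq I,\ |I|=N.$$

*Moreover, $\mathbb E B(H)\le0.45^dM$ if $H$ contains each input independently with probability $p\ge0.495$, or if $H$ is a uniformly random $N$-set.*

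## 4 Computing rewired transposable masks

**Problem formulation.** As in [2], we maximize the kept $\ell_1$ norm $w(S)=\sum_{e\in S}w_e$, where $w_e=|W_e|$. Throughout this section the $w_e$ are i.i.d. with finite mean and distribution function $F$. We assume that $F$ has a density $f$ near its median $m$, and that $f$ is positive and continuous at $m$. Gaussian and Laplace weights satisfy this assumption.

Unstructured 50% pruning of a large matrix keeps magnitude $\mu=\mathbb E[w\mathbf 1_{w>m}]$ per entry. The *loss* of a structure is

$$\mu-M^{-2}\,\mathbb E\max_Sw(S),$$

where $S$ ranges over its masks. Implicit constants and $o(1)$ terms may depend on $F$. In Theorems 1 and 2 they do not depend on $M$ or on the wiring.

**Reduction to min-cost flow.** The reduction of [2] extends to every wiring. Call a pair consisting of a line and a multiplexer a *slot*. There are $M^2$ slots, and slot $\sigma$ can serve a set $A_\sigma$ of entries. Form the network

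$$\text{source}\to\text{row slots}\to\text{entries}\to\text{column slots}\to\text{sink},$$

joining each slot to the entries it can serve. Give slots and entries unit capacity, and give entry $e$ cost $-w_e$. The entry sets used by integral flows are exactly the transposable masks. One min-cost flow computation on $O(dM^2)$ arcs therefore finds an optimal mask.

**Lower bound.** If all $d$ entries of a slot lie below the median, the slot must either stay idle or serve a light weight. Its expected shortfall is at least

$$\delta_d=\mathbb E\big(m-\max_{i\le d}w_i\big)^+=\int_0^mF(m-x)^d\,dx=(1+o(1))\frac{2^{-d}}{2f(m)d}.\tag{2}$$

The last step follows by substituting $x=y/d$ and using dominated convergence, since $F(m-x)\le\frac12e^{-cx}$ on $[0,m]$ for some $c>0$.

A transposable mask has twice as many slots as an ordinary one. However, each kept entry serves two slots, so a wiring might cover two shortfalls with one payment. The next theorem shows that this cannot help to leading order (proof in Appendix A.2).

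**Theorem 1.** *For every wiring of fan-in $d$ and any length, ordinary masks have loss at least $\delta_d/2$. Transposable masks have loss at least $(1-o(1))\delta_d$ as $d\to\infty$. Both bounds hold even if each line has its own wiring.*

**Matching construction.** Write $w_e=F^{-1}(u_e)$ with independent $u_e$ uniform on $[0,1]$, and put $\epsilon=2^{-d/2}/d$. We bound the optimum by analyzing the following mask.

> **Algorithm 1.**
> 1. Let $H=\{e:u_e>\frac12+\epsilon\}$ be the set of *heavy* entries.
> 2. In every slot with no heavy entry, mark the entry with the largest $u_e$. Let $P$ be the set of marked entries.
> 3. Find a mask $S$ with exactly $N$ entries in each line such that $H\cup P\subseteq S\subseteq P\cup\{e:u_e\ge\frac12-\epsilon\}$. If there is none, return the empty mask.
> 4. In each line of $S$, choose a smallest set whose deletion makes that line routable. Delete all chosen entries.

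**Theorem 2.** *Let $M\ge d^62^d$ be even and use the wiring of Lemma 1. As $d\to\infty$, transposable masks have loss $(1+o(1))\delta_d$, and ordinary masks have loss $(1+o(1))\delta_d/2$.*

The proof is in Appendix A.3. Since $\delta_{d+1}\sim\delta_d/2$, the best transposable structure of fan-in $d+1$ asymptotically matches the best ordinary structure of fan-in $d$.

We can also fix the block length and ask how small the multiplexers may be (proof in Appendix A.5).

**Corollary 1.** *Let $\Lambda(M)$ be the loss of transposable $\frac M2{:}M$ masks. As $M\to\infty$:*

- *(a) $\Lambda(M)=\Omega(1/M)$, and the same bound holds for ordinary $\frac M2{:}M$ masks.*
- *(b) Some wiring of length $M$ and fan-in $\lceil\log_2M+\log_2\log_2M\rceil$ has transposable loss $(1+o(1))\Lambda(M)$.*
- *(c) Every wiring with loss $O(\Lambda(M))$ has fan-in at least $\log_2M-O(\log\log M)$.*

By (a), loss $O(\delta_d)$ requires $M=\Omega(d2^d)$. The block length in Theorem 2 is therefore optimal up to a factor $O(d^5)$.

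*Table 1: Loss per weight with $d$-input multiplexers, as $d\to\infty$.*

| Wiring | Ordinary | Transposable |
|---|---|---|
| $N{:}M$ | $\Omega(1/d)$ | $\Omega(1/d)$ |
| Best possible | $\sim 2^{-d}/(4f(m)d)$ | $\sim 2^{-d}/(2f(m)d)$ |

## 5 Changing the structure without training

We now drop the distributional assumption. Call a nonzero $M\times M$ matrix *half-sparse* if every line has at most $N$ nonzeros. A tile trained with a transposable $\frac M2{:}M$ mask is an example. To *convert* it, we permute its rows and columns and then apply a mask that the wiring supports. The *conversion loss* is the fraction of its $\ell_1$ norm that is removed.

**Theorem 3.**

- *(a) Let $M\ge d^62^d$ be even and use the wiring of Lemma 1. For every half-sparse matrix, uniformly random row and column permutations followed by an optimal transposable mask give expected conversion loss at most $(1+o(1))2^{-d}$. The $o(1)$ term depends only on $d$.*
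- *(b) For every wiring of fan-in $d$ and length $M$, some half-sparse matrix has conversion loss at least $2^{-d}-O(M^{-1/3})$ under all permutations, even with ordinary masks. For repeated 2:4 or 4:8 blocks, $2^{-d}$ can be replaced by $3/16$ or $35/256$, respectively.*

The proof is in Appendix A.4. Here transposability is asymptotically free, because one deleted weight can relieve a row and a column together. In Section 4, a slot had the cheaper option of serving a weight just below the median, and that cost could not be shared.

**Small multiplexers.** The improvement is already present at practical values of $d$ (proof in Appendix A.6).

**Proposition 1.** *For all sufficiently large even $M$, there are wirings of fan-in 4 and 5 under which every half-sparse matrix can be converted to a transposable mask with loss at most 18.1% and 9.2%, respectively.*

*Table 2: Worst-case conversion loss for large $M$.*

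| Structure | Multiplexer | Passes accelerated | Loss |
|---|---|---|---|
| 2:4 | 3:1 | forward | $\ge18.7\%$ |
| Rewired | 4:1 | both | $\le18.1\%$ |
| Transposable 4:8 | 5:1 | both | $\ge13.6\%$ |
| Rewired | 5:1 | both | $\le9.2\%$ |

## 6 Conclusions

At 50% sparsity, we determined the asymptotically optimal trade-off between multiplexer size and preserved magnitude for transposable masks. For i.i.d. weights with a regular density at the median, the loss decays exponentially in the fan-in, and transposability costs one input. For worst-case conversion of half-sparse matrices with long blocks, transposability costs nothing to leading order. In both settings, optimal masks remain computable by min-cost flow.

**Broader impact.** These bounds may inform the design of training accelerators. Our cost model counts a single layer of multiplexers, and ignores wire length and the wider buffers that long blocks need. We measure preserved magnitude and have not tested network accuracy. The best wirings for short blocks remain unknown.

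## A Supplementary Material

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Split the inputs into two halves. Choose independent uniform bijections $\pi_1,\dots,\pi_d$ from $[N]$ to alternating halves, and set $A_k=\{\pi_1(k),\dots,\pi_d(k)\}$.

For (W2), fix $K$ of size $j\le M/(64d)$ and reveal its $dj$ wires one at a time. Each hits an input already seen with probability at most $dj/(N-j)\le4dj/M$. Put $x=32dj/M\le1/2$. The probability of at least $dj/3$ repeats is at most $2^{dj}(4dj/M)^{dj/3}=x^{dj/3}$. There are at most $(eN/j)^j=(16ed/x)^j$ choices of $K$. Hence (W2) fails with probability at most

$$\sum_{j\ge1}\big(16ed\,2^{1-d/3}\big)^j=o(1).$$

If (W3) fails, Hall's theorem gives a set $J$ of size $j\le N-t$ with $\Gamma(J)$ contained in a set of $j$ multiplexers. Each half receives at least $\lfloor d/2\rfloor$ bijections, so for fixed sets this has probability at most $(j/N)^{j\lfloor d/2\rfloor}$. Since $\binom Mj\binom Nj\le(2e^2)^j(N/j)^{2j}$, the total probability is at most

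$$\sum_{j\ge1}\Big(2e^2(1-2/\sqrt d)^{\lfloor d/2\rfloor-2}\Big)^j=o(1).$$

Finally, the expected number of coincidences $\pi_i(k)=\pi_{i'}(k)$ with $i<i'$ is at most $d^2$. With probability $1-o(1)$ there are at most $d^3$. Fix an outcome with all three properties. Enlarge each $A_k$ to size $d$, using each input for at most one added wire. This is possible because $M\ge d^4$. It preserves (W2) and (W3), and each input now lies in at most $\lceil d/2\rceil+1\le d$ sets. ∎

**Proof of Lemma 2.** Call two multiplexers adjacent if they share an input. This graph has maximum degree at most $d^2$. Define $B(H)$ as the sum of $|K|$ over all connected sets $K$ with

$$2\le|K|\le t\quad\text{and}\quad|A(K)\cap H|<|K|.$$

Suppose $|I|=N$ and $|A(K)\cap I|<|K|$. Then $I\setminus A(K)$ contains $N-|K|+1$ inputs, which meet at most $N-|K|$ multiplexers. By (W3), $|K|\le t$.

If $\operatorname{def}(I)>0$, split a maximizing $K$ in (1) into connected components. Their input sets are disjoint, so their contributions add. Singletons contribute at most $z(I)$. Larger components contribute at most $B(H)$, since $H\subseteq I$. This proves the first claim.

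For independent sampling, large $d$ and $|K|=j$, Markov's inequality gives

$$\Pr\big(|A(K)\cap H|<j\big)\le d^j\,\mathbb E\,d^{-|A(K)\cap H|}\le d^j\,0.51^{|A(K)|}.$$

The same bound holds for a uniform $N$-set, because sampling without replacement does not increase expectations of convex functions of the sum [14, Theorem 4].

Let $j_0=\lfloor M/(64d)\rfloor$. There are at most $N(ed^2)^j$ connected sets of size $j$, and $0.51^{2/3}<0.64$. By (W2), sizes $2\le j\le j_0$ contribute at most

$$N\sum_{j\ge2}j\big(ed^3\,0.64^d\big)^j=O(Md^6\,0.41^d).$$

Every larger set has $|A(K)|\ge\frac23dj_0\ge M/100$. Since $t\log d=o(M)$, these sets contribute at most

$$t\,(eN/t)^t\,d^t\,0.51^{M/100}=e^{-\Omega(M)}.$$

The sum is at most $0.45^dM$ for large $d$. ∎

### A.2 Proof of Theorem 1

Define the regret of a mask by

$$\begin{aligned}R(S)&=\sum_e(w_e-m)^++\frac{mM^2}2-w(S)\\&=\sum_{e\in S}(m-w_e)^++\sum_{e\notin S}(w_e-m)^++m\Big(\frac{M^2}2-|S|\Big).\end{aligned}\tag{3}$$

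The loss equals $M^{-2}\,\mathbb E\min_SR(S)$.

Repeating a tile in both directions does not change the loss, and adding wires cannot increase it. We may therefore assume that $M\ge d$ and that $|A_\sigma|=d$ for every slot.

**Ordinary masks.** In (3), each idle row slot pays $m$, and a row slot serving $e$ pays $(m-w_e)^+$. Thus each of the $M^2/2$ row slots pays at least $(m-\max_{e\in A_\sigma}w_e)^+$. Taking expectations gives $\delta_d/2$.

**Transposable masks.** Put

$$c_e=\min\{(m-w_e)^+,\,m/2\},\qquad Y_\sigma=\min_{e\in A_\sigma}c_e.$$

Then $\mathbb EY_\sigma=\int_0^{m/2}F(m-x)^d\,dx=(1-o(1))\delta_d$. Fix routings of all lines of $S$. Exactly $M^2-2|S|$ slots are idle, so

$$R(S)\ge\sum_{e\in S}c_e+\frac m2\,\#\{\text{idle slots}\}.\tag{4}$$

Let $O_e$ be the maximum of $(Y_\sigma+Y_\tau-c_e)^+$ over row slots $\sigma$ and column slots $\tau$ containing $e$, or zero if there is no such pair. Each kept entry occupies one such pair, and $Y_\sigma\le m/2$ for idle slots. Hence

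$$R(S)\ge\sum_\sigma Y_\sigma-\sum_eO_e.\tag{5}$$

Call an entry a *hub* if it lies in more than $2^d/d^2$ slots. There are $dM^2$ incidences between slots and entries, so there are at most $d^32^{-d}M^2$ hubs. Let $h_\sigma$ be the number of hubs in $A_\sigma$, and let $\bar h$ be its average over all slots.

*Case 1: $\bar h\le\sqrt d$.* Since $Y_\sigma,Y_\tau\le c_e$,

$$(Y_\sigma+Y_\tau-c_e)^+\le Y_\sigma\,\mathbf 1\{w_{e'}<m\text{ for all }e'\in A_\tau\setminus\{e\}\}.$$

A row and a column share only one entry, so the two factors on the right are independent. Their product has expectation at most $2^{1-d}\delta_d$. There are at most $(2^d/d^2)\,dM^2$ triples $(e,\sigma,\tau)$ in which $e$ is not a hub. Non-hubs therefore contribute at most $2\delta_dM^2/d$ to $\sum_e\mathbb EO_e$.

For a hub we use

$$O_e\le\sum_{\sigma:\,e\in A_\sigma}(2Y_\sigma-c_e)^+.$$

Fix one term, and let $Y'$ be the minimum of $c$ over $A_\sigma\setminus\{e\}$. Then

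$$(2Y_\sigma-c_e)^+\le Y'\,\mathbf 1\{0<c_e<2Y'\}.$$

The variable $c_e$ is independent of $Y'$. The density assumption gives $\Pr(0<c_e<2y)\le Cy$ for all $y>0$. The term thus has expectation at most

$$C\,\mathbb EY'^2=C\int_0^{m/2}2x\,F(m-x)^{d-1}\,dx=O(2^{-d}/d^2)=O(\delta_d/d).$$

There are $\bar hM^2$ such terms, so hubs contribute $O(\delta_dM^2/\sqrt d)$. Now (5) gives loss at least $(1-o(1))\delta_d$.

*Case 2: $\bar h>\sqrt d$.* Let $\widetilde Y_\sigma$ be the minimum of $c$ over the non-hubs in $A_\sigma$, or $m/2$ if there are none. Since $F(m-x)\le1/2$,

$$\mathbb E\widetilde Y_\sigma=\int_0^{m/2}F(m-x)^{d-h_\sigma}\,dx\ge2^{h_\sigma}\,\mathbb EY_\sigma.$$

Every slot is idle, serves a hub, or serves an entry with $c_e\ge\widetilde Y_\sigma$. Every entry occupies at most two slots. By (4),

$$\sum_\sigma\widetilde Y_\sigma\le2R(S)+m\,\#\{\text{hubs}\}.$$

By Jensen's inequality, twice the loss is at least $(1-o(1))2^{\sqrt d}\delta_d-md^32^{-d}$. This exceeds $2\delta_d$ for large $d$. ∎

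### A.3 Proof of Theorem 2

By Theorem 1, only the upper bounds remain. Put $\lambda=\epsilon^2M/d^2=M2^{-d}/d^4$. Then $\lambda\ge d^2$ and $\log M=\log\lambda+O(d)=o(\lambda)$. A slot has no heavy entry with probability $q=(\frac12+\epsilon)^d\sim2^{-d}$, and $dq=o(\epsilon)$.

**Few entries are marked.** Fix a line. The number of its own slots without a heavy entry has mean at most $Mq$. By (W1), changing one entry changes this number by at most $d$. By the bounded-differences inequality, it exceeds $\epsilon M/8$ with probability $e^{-\Omega(\lambda)}$.

Each entry of the line is marked by its crossing line with probability at most $dq$. These events are independent, because the crossing lines are disjoint. Hoeffding's inequality gives the same tail bound for their number. Thus, except with probability $e^{-\Omega(\lambda)}$, every line has at most $\epsilon M/4$ marked entries.

**Step 3 succeeds.** We use the following case of Hoffman's circulation theorem [15, Chapter 11]. Given sets of entries $S_-\subseteq S_+$, there is a mask between them with all line sums $N$ if and only if

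$$|S_-\cap(U\times V^c)|-|S_+\cap(U^c\times V)|\le N(|U|-|V|)\tag{6}$$

for all sets $U$ of rows and $V$ of columns.

Let $n$ be the total size of the two rectangles, and put $j=\min\{|U|+|V|,\ 2M-|U|-|V|\}$. The case $j=0$ is trivial. Otherwise, the rectangles are covered by $j$ lines, and

$$n=M(|U|+|V|)-2|U||V|\ge Mj/2.$$

First ignore $P$. The left side of (6) is then a sum of $n$ independent terms, each with range of length one. Its mean is $N(|U|-|V|)-\epsilon n$. It exceeds this mean by $\epsilon n/2$ with probability at most $e^{-\epsilon^2n/2}\le e^{-\epsilon^2Mj/4}$. There are at most $2(2M)^j$ pairs $(U,V)$ for each $j$, so the union of these events has probability $e^{-\Omega(\lambda)}$.

Including $P$ increases the left side by at most $j\epsilon M/4\le\epsilon n/2$. Hence Step 3 fails with probability $e^{-\Omega(d^2)}$.

**Regret before deletion.** The mask from Step 3 has $M^2/2$ entries. Only two kinds of entries can contribute to (3).

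- Entries with $|u_e-\frac12|\le\epsilon$ contribute $O(\epsilon)$ each. Their expected total is $O(\epsilon^2M^2)=o(\delta_dM^2)$.
- Other marked entries contribute at most $\sum_\sigma(m-\max_{e\in A_\sigma}w_e)^+$ in total. This has expectation $\delta_dM^2$.

**Cost of deletion.** The mask contains $H$ and meets every slot. By Lemma 2, Step 4 deletes at most $2M^2\,0.45^d$ entries in expectation.

Make all choices by fixed rules that depend only on the values $\min\{u_e,\frac12+\epsilon\}$. Conditional on these values, every weight has expectation $O(1)$. Deletions and the failure event therefore add

$$O\big(0.45^d+e^{-\Omega(d^2)}\big)M^2=o(\delta_dM^2)$$

to the expected regret. This proves the transposable bound.

For ordinary masks, use only row slots in Step 2 and only rows in Step 4. The same estimates apply, and marked entries now contribute at most $\delta_dM^2/2$. ∎

### A.4 Proof of Theorem 3

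Extend the support of each line, separately, to a set of size $N$. After the random permutations, the extended support $I_v$ of line $v$ is distributed as a uniform $N$-set $I$.

**A bound for any wiring.** Delete $\operatorname{def}(I_v)$ elements to make $I_v$ routable, by a rule that depends only on $I_v$. Given $I_v$, the position of each original element is uniform in $I_v$. Each entry lies in two lines, so

$$\mathbb E[\text{conversion loss}]\le2\,\mathbb E\operatorname{def}(I)/N.\tag{7}$$

**Proof of (a).** We remove the factor two in (7) by making rows and columns share their deletions.

Put $a=N2^{-d}$. A fixed $d$-set avoids $I$ with probability between $2^{-d}(1-d^2/M)$ and $2^{-d}$. Two disjoint $d$-sets both avoid $I$ with probability at most $4^{-d}$. Each $A_k$ meets at most $d^2$ of the sets, including itself. Therefore

$$\mathbb E\big(z(I)-a\big)^2\le d^2a+2a^2d^2/M=o(a^2).$$

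Lemma 2 with $H=I$ now gives

$$\mathbb E\big(\operatorname{def}(I)-a\big)^+=o(a).\tag{8}$$

Let $\eta_v=\operatorname{def}(I_v)/(N-t)$. By (W3), $\operatorname{def}(I_v)\le t$, so $\eta_v\le1$. Every $J\subseteq I_v$ satisfies

$$|\Gamma(J)|\ge(1-\eta_v)|J|.$$

This follows from (W3) if $|J|\le N-t$, and from (1) otherwise.

For a nonzero entry $e$ in row $i$ and column $j$, set $x_e=1-\max(\eta_i,\eta_j)$. Set $x_e=0$ elsewhere. Then $\sum_{e\in J}x_e\le|\Gamma(J)|$ for every subset $J$ of every line. By the fractional form of Hall's theorem, the network of Section 4 has a flow that sends exactly $x_e$ through each entry $e$. By integrality, some transposable mask keeps magnitude at least $\sum_ew_ex_e$. Finally, (8) gives

$$\mathbb E\max(\eta_i,\eta_j)\le\frac{a+2\,\mathbb E(\operatorname{def}(I)-a)^+}{N-t}=(1+o(1))2^{-d}.$$

**Proof of (b).** We may assume that $M$ is large. Let $W$ have independent Bernoulli entries with mean $\frac12-M^{-1/3}$. With probability $1-o(1)$, it is half-sparse and has at least $M^2/2-2M^{5/3}$ ones.

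Fix the permutations, and let $X$ be the largest number of ones that an ordinary mask keeps. Each row slot sees only zeros with probability at least $2^{-d}$. Hence $\mathbb EX\le(1-\beta)M^2/2$ with $\beta=2^{-d}$. For repeated $\frac b2{:}b$ blocks we may instead take

$$\beta=\frac2b\,\mathbb E\Big(\frac b2-\operatorname{Bin}\big(b,\tfrac12\big)\Big)^+,$$

which equals $3/16$ for $b=4$ and $35/256$ for $b=8$.

Changing one entry changes $X$ by at most one, so

$$\Pr\big(X>\mathbb EX+M^{5/3}\big)\le e^{-2M^{4/3}}.$$

A union bound over the $(M!)^2$ pairs of permutations gives a half-sparse matrix whose conversion loss is always at least $\beta-O(M^{-1/3})$. ∎

### A.5 Proof of Corollary 1

(a) A weight exceeds $m-M^{-1/2}$ with probability $\frac12+O(M^{-1/2})$. By the central limit theorem, with probability bounded away from zero, a row has at most $N-\sqrt M$ such weights. At least $\sqrt M$ of its slots then pay at least $M^{-1/2}$ each in (3). The expected regret is therefore $\Omega(1)$ per row.

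(b) For this $d$ we have $M\ge d^4$, so Lemma 2 gives $\mathbb E\operatorname{def}(I)/N\le(1+o(1))2^{-d}$. Apply (7) to the matrix left by an optimal transposable $\frac M2{:}M$ mask. Independent random permutations do not change the law of the dense matrix. Hence the wiring of Lemma 1 has loss at most $\Lambda(M)+O(2^{-d})$, which is $(1+o(1))\Lambda(M)$ by (a). Its loss is at least $\Lambda(M)$, because all its masks are $\frac M2{:}M$ masks.

(c) Put $d'=\lfloor\log_2M-6\log_2\log_2M\rfloor$. Theorem 2 and the same inclusion give $\Lambda(M)=O(\delta_{d'})$. By Theorem 1, a wiring of fan-in $d$ and loss $O(\Lambda(M))$ has $\delta_d=O(\delta_{d'})$. The integral in (2) shows that $\delta_{j+1}\le\delta_j/2$, so $d\ge d'-O(1)$. ∎

### A.6 Proof of Proposition 1

We use a theorem of Bordenave, Lelarge and Salez [16, Theorem 3]. Suppose finite bipartite graphs converge locally to the unimodular two-type Galton–Watson tree whose degree distributions have finite means and generating functions $\phi_a,\phi_b$. Then the fraction of type-$a$ vertices missed by a maximum matching tends to

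$$\max_{x\in[0,1]}\left[\phi_a\Big(1-\frac{\phi_b'(1-x)}{\phi_b'(1)}\Big)-\frac{\phi_a'(1)}{\phi_b'(1)}\Big(1-\phi_b(1-x)-x\phi_b'(1-x)\Big)\right].$$

For $d=4$, give every input two wire ends. For $d=5$, give half the inputs two ends and the rest three. Match these ends uniformly to the $dN$ multiplexer ports, and keep a uniform $N$-set $I$ of inputs.

By the standard local convergence of the configuration model, the remaining graph converges in probability to such a tree. Take the inputs in $I$ as type $a$. Then $\phi_b(y)=((1+y)/2)^d$, while $\phi_a(y)=y^2$ for $d=4$ and $\phi_a(y)=(y^2+y^3)/2$ for $d=5$.

Substitute $s=1-x/2$. By bounded convergence, $\mathbb E\operatorname{def}(I)/N$ tends to the maximum on $[\frac12,1]$ of

$$G_4(s)=2s^3-3s^4+s^6\qquad\text{or}\qquad G_5(s)=\tfrac52s^4-4s^5+2s^8-\tfrac12s^{12}.$$

Since $G_4'(s)=6s^2(1-s)(1-s-s^2)$, the first maximum is $G_4\big((\sqrt5-1)/2\big)<0.0902$.

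For the second, $G_5'(s)=s^3h(s)$ with $h(s)=10-20s+16s^4-6s^8$. By Descartes' rule, $h$ has at most three positive roots. They are located by

$$h(0.59)>0>h(0.6),\qquad h(0.95)>0,\qquad h(1)=0.$$

Since $G_5(1)=0<G_5(0.6)$, the maximum lies in $[0.59,0.6]$. On that interval $|G_5'|<0.02$, and $G_5(0.6)<0.0455$. The maximum is therefore below $0.046$.

For large $M$, fix in each case a wiring whose expected deficiency over $I$ is at most the average. By (7), every half-sparse matrix has expected conversion loss below $0.181$ or $0.092$, respectively. Some pair of permutations does at least as well as this expectation. ∎
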